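# Semilocal Convergence of Newton's Method for Univalent Functions on the Whole Koebe Disc

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a semi-local convergence theorem for Newton's method in one complex variable in which no Lipschitz constant appears. Suppose that a function is holomorphic and injective on a disc centered at the initial point, and that the first Newton step is shorter than one quarter of the radius. Then the iterates stay in the disc and converge quadratically to a zero, with explicit error bounds. The constant 1/4 is optimal: it is Koebe's constant, from which on a zero need not exist. We also settle the case of equality. The proof construct a restricted convergence domain which Newton's method maps into itself. As an application, we solve equations $f(X)=A$ in complex Banach algebras, for univalent $f$, under a condition on the spectral radius of $A$ alone.

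**Keywords:** Newton's method; semi-local convergence; restricted convergence domain; univalent function; Koebe one-quarter theorem

## 1. Introduction

We consider the approximation of a solution $z^*$ of the equation

$$G(z)=0, \tag{1}$$

where $G$ is holomorphic on the open disc $S(z_0,R)\subset\mathbb C$ with center $z_0$ and radius $R$, by Newton's method

$$z_{n+1}=z_n-G'(z_n)^{-1}G(z_n),\qquad n=0,1,2,\dots. \tag{2}$$

Let $\eta=|G'(z_0)^{-1}G(z_0)|$. Kantorovich's criterion [1] is $2T\eta\le1$, where $T$ is a Lipschitz constant of $G'(z_0)^{-1}G'$. It has been weakened by means of the center-Lipschitz constant $L_0$ [2,3], and there are criteria which involve only $L_0$ [4,5]. Argyros, Magreñán, Orcos and Sarría [6] enlarge the convergence region by first finding a restricted domain that contains $z_1,z_2,\dots$, and computing the Lipschitz constant there.

The center-Lipschitz condition makes $G$ injective near $z_0$, which accounts for the uniqueness statements in these theorems. We ask how large the convergence region is when the constants are discarded and only injectivity is kept.

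The existence part of this question has a classical answer. By Koebe's theorem, injectivity on $S(z_0,R)$ guarantees a solution in that disc precisely when

$$h:=\frac{4\eta}{R}<1. \tag{3}$$

We prove that the same condition guarantees the convergence of Newton's method, with

$$|z_{n+1}-z_n|\le h^{2^n-1}\eta .$$

Univalent functions entered the analysis of Newton's method with Smale [7], who applied coefficient estimates to a local inverse of $G$; see also Kim [8]. For an injective $G$, de Branges' theorem [9] can be combined with the point estimates of Smale [10] and of Wang and Han [11], or with Kantorovich's majorant principle. These routes require $\eta/R<0.094$, as recalled in Section 2. The continuous Newton method has also been studied by geometric function theory [12]. Under (3) its convergence is immediate, since the values of $G$ move along a segment of the Koebe disc. The discrete iteration has no such property, and $G(z_1)$ may already lie outside that disc. To our knowledge, its convergence under (3) has not been proved before.

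The following example shows what the Lipschitz criteria miss. Take $z_0=0$, $R=1$, $0<p<1/4$ and

$$G(z)=\frac{z}{(1+z)^2}-p. \tag{4}$$

This function is injective on the unit disc, and $\eta=p$. The results of [1–6] based on $T$ or $L_0$, applied in $\mathbb C$, place $z^*$ in a disc about $0$ on which $|G'-1|\le1$. Since $G'(-0.165)>2$, they require $z^*<0.165$, and hence $p<0.122$. Condition (3) holds for every $p<1/4$.

Section 2 contains the convergence analysis. Examples are given in Section 3, and the application to Banach algebras in Section 4.

## 2. Semi-Local Convergence Analysis

Let $\mathbb D=S(0,1)$, and let $\mathcal S$ be the class of injective holomorphic functions $f$ on $\mathbb D$ with $f(0)=0$ and $f'(0)=1$. Put

$$q(z)=\frac{zf'(z)}{f(z)},\qquad \ell(r)=\log\frac{1+r}{1-r}.$$

Removable singularities are always filled in. We use four classical facts, for which [13] is a general reference.

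**(U1)** (Grunsky [14].) For $f\in\mathcal S$ and $|z|=r<1$,

$$|\log q(z)|\le\ell(r),\qquad \Big|\log\frac{f(z)}z+\log(1-r^2)\Big|\le\ell(r).$$

**(U2)** (Equality in the growth theorem.) If $f\in\mathcal S$ and $|f(x)|=|x|/(1+|x|)^2$ at some $x\ne0$, then $f(z)=z/(1+\bar xz/|x|)^2$.

**(U3)** (Grunsky inequalities [15].) For $f\in\mathcal S$ and $0<r<1$, write

$$\log\frac{1/f(r)-1/f(y)}{1/r-1/y}=\sum_{k\ge1}A_ky^k,\qquad y\in\mathbb D.$$

Then $\sum k|A_k|^2\le-\log(1-r^2)$.

**(U4)** (Loewner [16].) Consider

$$\partial_\tau g=-g\,\frac{1+\lambda(\tau)g}{1-\lambda(\tau)g},\qquad g(z,0)=z,$$

with $\lambda$ continuous and $|\lambda|=1$. The functions $\lim_{\tau\to\infty}e^\tau g(\cdot,\tau)$ are dense in $\mathcal S$ for locally uniform convergence.

We begin with two auxiliary estimates.

**Lemma 1.** *Let $F\in\mathcal S$ and $0<|\zeta|=\rho\le1/3$. Then*

$$\Big|\frac{\zeta}{F(\zeta)}-1\Big|\le2\rho+\rho^2,$$

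*with equality only if $\zeta/F(\zeta)=(1+\rho)^2$.*

**Proof.** Put $k=1-\rho^2$ and $\ell=\ell(\rho)$, so that $2\rho<\ell\le\log2$. By (U1), $\zeta/F(\zeta)=ke^{x+iy}$ with $x^2+y^2\le\ell^2$. Hence

$$|ke^{x+iy}-1|^2\le\phi(x):=(ke^x-1)^2+ke^x(\ell^2-x^2).$$

For $|x|\le\ell$ we have

$$\frac{\phi'(x)}{ke^x}=2\Big(e^x-1-x-\frac{x^2}2\Big)-2\rho^2e^x+\ell^2>\frac{x^3}3+\ell^2\Big(1-\frac{e^x}2\Big)\ge0.$$

The last inequality follows from $e^x\le2$ when $x\ge0$, and from $\ell^3/3\le\ell^2/2$ when $x<0$. Thus $\phi$ has its only maximum at $x=\ell$, where $y=0$ and $ke^x=(1+\rho)^2$. $\square$

The next lemma bounds the deviation of $f$ from the Koebe function $z/(1+z)^2$ in terms of one number $v$. In part (b) we complete a square in the Grunsky inequalities, as in the proof of Bazilevich's theorem [13, Chapter 5].

**Lemma 2.** *Let $f\in\mathcal S$ and $0<r<1$. Define*

$$P=\frac{1+r}{1-r}\,q(r),\qquad v=|P|-1,\qquad\delta=\log|P|,\qquad\theta=\frac{2\sqrt r}{1+r},$$

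$$\Gamma(y)=\log\frac{1/f(r)-1/f(y)}{1/r-1/y}-\log(1-ry).$$

*Then the following hold.*

**(a)** *$v\ge0$ and $|P-1|^2\le\ell(r)\,v(2+v)$.*

**(b)** *For $y\in\mathbb D$ and $\rho=|y-r|/|1-ry|$,*

$$|\Gamma(y)-\Gamma(r)|^2\le2\theta^2\delta\log\frac1{1-\rho^2}.$$

**Proof.** (a) By (U1), $|\log P-\ell(r)|\le\ell(r)$, that is, $|\log P|^2\le2\ell(r)\delta$. So $\delta\ge0$, and $P=1$ if $\delta=0$. If $\delta>0$, then

$$|P-1|\le|\log P|\int_0^1e^{s\delta}ds=|\log P|\,\frac v\delta .$$

The claim follows from $\delta=\log(1+v)\ge2v/(2+v)$.

(b) Let $\delta_0=\log\big((1+r)^2|f(r)|/r\big)$. We first show that

$$\delta-\delta_0\le\theta^2\delta. \tag{5}$$

By continuity we may take $f$ as in (U4). Put $u=\lambda(\tau)g(r,\tau)$ and $x=|u|$. Then

$$\frac{d\log x}{d\tau}=-\frac{1-x^2}{|1-u|^2},\qquad \frac d{d\tau}\log\frac{\partial_zg(r,\tau)}{g(r,\tau)}=-\frac{2u}{(1-u)^2}.$$

In particular, $x$ decreases from $r$ to $0$, and

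$$\delta_0=\int_0^\infty\frac d{d\tau}\log\frac{e^\tau x}{(1+x)^2}\,d\tau=\int_0^\infty\frac{2(x-\operatorname{Re}u)}{|1-u|^2}\,d\tau,$$

$$\delta=\int_0^\infty\frac d{d\tau}\log\frac{|\partial_zg(r,\tau)|(1-x)}{x(1+x)}\,d\tau=\int_0^\infty\frac{2(1+x)^2(x-\operatorname{Re}u)}{|1-u|^4}\,d\tau.$$

Comparing the integrands gives $\delta_0\ge\big(\frac{1-r}{1+r}\big)^2\delta=(1-\theta^2)\delta$, which is (5).

Now $\Gamma(y)=\sum(A_k+r^k/k)y^k$ and $\sum A_kr^k=\log\big(r^2f'(r)/f(r)^2\big)$. By (U3),

$$\sum k\Big|A_k+\frac{r^k}k\Big|^2\le2\log\frac{r^2|f'(r)|}{(1-r^2)|f(r)|^2}=2(\delta-\delta_0).$$

Also $\sum|y^k-r^k|^2/k=-\log(1-\rho^2)$. The Cauchy–Schwarz inequality and (5) complete the proof. $\square$

We now describe one Newton step. For $z\in\mathbb D$ put

$$\mu(z)=\tfrac14\big(1-\max\{|z|,\tfrac14\}\big)^2.$$

For $f\in\mathcal S$ and $\varphi\in\mathbb C$ with $|\varphi|\le\mu(z)$, let $z'=z-\varphi/q(z)$. By (U1), $|q(z)|\ge(1-|z|)/(1+|z|)$, so

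$$|z'-z|\le\frac{1-|z|^2}4\cdot\frac{|\varphi|}{\mu(z)}. \tag{6}$$

Hence $z'\in\mathbb D$, and we may define the weighted remainder

$$\Theta(z,\varphi)=\frac{z'}{f(z')}\big[f(z')-f(z)-f'(z)(z'-z)\big].$$

The following lemma is the main estimate. A deviation from the Koebe function can enlarge the remainder, but it also shortens the step by the factor $1+v$. We show that the second effect dominates.

**Lemma 3.** *Let $f\in\mathcal S$, $1/4\le|z|<1$ and $|\varphi|\le\mu(z)$. Then $|\Theta(z,\varphi)|\le\mu(z')$.*

**Proof.** We may assume $\varphi\ne0$ and, after a rotation, $z=r\in[1/4,1)$. We use the notation of Lemma 2, with $\ell=\ell(r)$.

*Step 1: two identities.* Put

$$\zeta=\frac{z'-r}{1-rz'},\quad\rho=|\zeta|,\quad t=\frac{|\zeta-\rho|}\rho,\quad m=\frac{(1-r)^2}r,\quad\gamma=\Gamma(z')-\Gamma(r).$$

The function

$$F(y)=\frac{f\big(\frac{y+r}{1+ry}\big)-f(r)}{(1-r^2)f'(r)}$$

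belongs to $\mathcal S$. Let $w=1/F(\zeta)-1/\zeta$ and $N=\zeta+1/\zeta+2+m$. We have

$$z'-r=\frac{(1-r^2)\zeta}{1+r\zeta},\qquad\frac{f(z')}{f(r)}=1+mPF(\zeta),\qquad N=\frac{(r+\zeta)(1+r\zeta)}{r\zeta}.$$

Substitution into the definitions of $\Gamma$ and $\Theta$ gives

$$\frac1\zeta+w+mP=Ne^{-\gamma},\qquad\frac\Theta\varphi=\frac{\zeta(w-r)e^\gamma}{(1+r\zeta)^2}. \tag{7}$$

*Step 2: size of the step and of $\gamma$.* Define

$$c=2+\rho,\quad a=c-r,\quad b=\frac{(1-\rho)^2}\rho,\quad M=\rho+\frac1\rho+2+m,\quad\kappa=\frac bM<1.$$

The hypothesis $|\varphi|\le(1-r)^2/4$ says that

$$4(1+v)\rho\le|1+r\zeta|. \tag{8}$$

Thus $\rho\le1/(4+4v-r)<1/3$, and Lemma 1 gives $|w|\le c$. Note that

$$|1+r\zeta|^2=(1+r\rho)^2-r\rho t^2,\qquad|r+\zeta|^2=(r+\rho)^2-r\rho t^2. \tag{9}$$

Since $1+r\rho\le4/3$, we get $|1+r\zeta|\le1+r\rho-\frac38r\rho t^2$. Then (8) yields

$$b-a=\frac1\rho+r-4\ge4v+\frac38rt^2. \tag{10}$$

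By Lemma 2(b), $|\gamma|\le\sqrt{18\log(9/8)}\,\theta\rho\sqrt\delta\le1.457\,\theta\rho\sqrt\delta$. As $\theta\le1$ and $\rho\le1/(3+4\delta)$, it follows that $|\gamma|\le1.457/\sqrt{48}$ and

$$\Big(1+\frac\delta4\Big)\Big(1-\frac{|\gamma|}2\Big)\ge1+\frac\delta4-\frac{1.457}6\sqrt\delta\ge0.941.$$

We also have $e^{|\gamma|}-1\le|\gamma|/(1-|\gamma|/2)$ and $\sqrt v=\sqrt{e^\delta-1}\ge\sqrt\delta\,(1+\delta/4)$. Therefore

$$e^{-|\gamma|}\ge0.81,\qquad e^{|\gamma|}-1\le1.55\,\theta\rho\sqrt v. \tag{11}$$

*Step 3: reduction.* Suppose first that $|z'|<1/4$. Then $r<1/2$ by (6). The number $\beta=\zeta/(1+r\zeta)$ has modulus at most $1/4$, so (7) and (11) give

$$\Big|\frac\Theta\varphi\Big|=|\beta|\,|1-r\beta|\,|w-r|\,|e^\gamma|\le\frac14\cdot\frac98\cdot\frac{17}6\cdot\frac1{0.81}<1.$$

Thus $|\Theta|\le9/64=\mu(z')$.

If $|z'|\ge1/4$, it suffices to prove $|\Theta/\varphi|\le(1-|z'|)^2/(1-r)^2$. By (7), this reads

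$$\rho\,|w-r|\,|e^\gamma|\le\frac{(1+r)^2(1-\rho^2)^2}{(|1+r\zeta|+|r+\zeta|)^2}.$$

Apply the Cauchy–Schwarz inequality with weights $1+r\rho$ and $r+\rho$, whose product is $r\rho M$. By (9), the denominator is at most $(1+r)^2(1+\rho)^2(1-t^2/M)$. Hence it is enough to show that

$$|w-r|\le(b+\kappa t^2)\,|e^{-\gamma}|. \tag{12}$$

*Step 4: the case $\rho\le1/(4+3r)$.* Put $u=(b-a)/4$. Then $u\ge r\ge1/4$ and $u\ge v$. Moreover, $\rho(c+r)\le\frac12+\frac1{16}$. By (11),

$$|w-r|\,|e^\gamma|\le(c+r)(1+1.55\rho\sqrt u)\le a+2r+\sqrt u\le a+4u=b.$$

This proves (12) in this case.

*Step 5: the case $\rho\ge1/(4+3r)$.* Now $v\le r$ by (10). Put

$$\chi=e^{-\gamma}-1,\qquad d=|w-c|,\qquad j=c-\operatorname{Re}w.$$

From $|w|\le c$ and $|w-r|^2=a^2-2aj+d^2$ we obtain

$$j\ge\frac{d^2}{2c},\qquad|w-r|\le a-j+\frac{d^2}{2a}. \tag{13}$$

The first identity in (7) can be written as

$$w-c=(\zeta-\rho)+N\chi-m(P-1). \tag{14}$$

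Since $|N|\le M$, Lemma 2(a) and (11) give

$$d\le\rho t+E\sqrt v,\qquad E=1.55E_1+E_2,\quad E_1=\theta\rho M,\quad E_2=m\sqrt{\ell(2+r)}. \tag{15}$$

Next we bound $\operatorname{Re}\chi$ from below. We have $\ell\le2\sinh(\ell/2)=2r/\sqrt{1-r^2}$, so that $\ell-1\le\ell^2/4\le r^2/(1-r^2)$. By Lemma 2(a),

$$m(1-\operatorname{Re}P)=\frac m2\big(|P-1|^2-v(2+v)\big)\le\frac{r(1-r)}{1+r}\cdot\frac{v(2+v)}2\le\frac v4.$$

Furthermore, $|N-M|\le t(\rho+1/\rho)$, whence $|(N-M)\chi|\le1.73\,t\sqrt v$. Taking real parts in (14) gives

$$M\operatorname{Re}\chi\ge-j-\frac v4-1.73\,t\sqrt v.$$

Consequently the right side of (12) is at least

$$b+\kappa\big(M\operatorname{Re}\chi+0.81t^2\big)\ge b-\kappa j-1.18\,\kappa v.$$

By (10) and (13), the right side of (12) minus its left side is at least

$$4v+\frac38rt^2-\Lambda d^2-1.18\,\kappa v,\qquad\text{where }\ \Lambda=\frac1{2a}-\frac{1-\kappa}{2c}=\frac1{2c}\Big(\frac ra+\kappa\Big).$$

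Let $\varepsilon=8\Lambda\rho^2/(3r)$. If $\varepsilon<1$, then (15) implies $\Lambda d^2\le\frac38rt^2+\Lambda E^2v/(1-\varepsilon)$. So it remains to check that

$$\varepsilon<1\qquad\text{and}\qquad\frac{\Lambda E^2}{1-\varepsilon}+1.18\,\kappa\le4. \tag{16}$$

*Step 6: verification of (16).* Here $1/(4+3r)\le\rho\le1/(4-r)$. We distinguish the two ranges of $r$ in Table 1, and write $[\rho_-,\rho_+]$ for the corresponding range of $\rho$.

The quantity $\kappa=r(1-\rho)^2/[(1+r\rho)(r+\rho)]$ decreases in $\rho$. Therefore

$$\kappa\le\frac{9r}{4(1+3r)},\qquad\frac\Lambda r\le\frac1{2(2+\rho_-)}\Big(\frac1{2+\rho_--r}+\frac9{4(1+3r)}\Big).$$

The first bound increases in $r$. The second is convex in $r$, so it is largest at an endpoint.

The arithmetic–geometric mean inequality gives $\theta^2\rho M\le(1+\rho)^2$. Hence

$$\Lambda E_1^2\le\frac{(1-\rho^2)^2}{2(2+\rho)}+\frac{(1+\rho)^2(1+r\rho)(r+\rho)}{2(2+\rho)(2+\rho-r)}.$$

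The first term decreases in $\rho$. The second increases in both $\rho$ and $r$.

Finally,

$$rE_2^2\le2(1-r)^{7/2}(2+r)(1+r)^{-1/2},$$

and this bound decreases in $r$. Evaluation at the appropriate endpoints gives Table 1.

**Table 1.** Upper bounds used in Step 6.

| | $1/4\le r\le1/2$ | $1/2\le r<1$ |
|---|---|---|
| $[\rho_-,\rho_+]$ | $[2/11,\,2/7]$ | $[1/7,\,1/3]$ |
| $\kappa$ | 0.450 | 0.563 |
| $\Lambda/r$ | 0.414 | 0.353 |
| $\varepsilon$ | 0.091 | 0.105 |
| $\Lambda E_1^2$ | 0.397 | 0.732 |
| $rE_2^2$ | 1.471 | 0.361 |
| $\Lambda E_2^2$ | 0.609 | 0.128 |
| $\Lambda E^2$ | 3.088 | 2.836 |
| $\Lambda E^2/(1-\varepsilon)+1.18\kappa$ | 3.93 | 3.84 |

Thus (16) holds in both ranges. $\square$

The maximum principle removes the restriction on $|z|$ and makes the estimate quadratic.

**Lemma 4.** *Let $f\in\mathcal S$, $z\in\mathbb D$ and $|\varphi|\le\mu(z)$. Then*

$$\frac{|\Theta(z,\varphi)|}{\mu(z')}\le\Big(\frac{|\varphi|}{\mu(z)}\Big)^2.$$

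**Proof.** Both $z'$ and $\Theta/\varphi^2$ are holomorphic in $(z,\varphi)$. Also, $-\log\mu(z')$ is a convex nondecreasing function of $|z'|$. Hence

$$V(z,\varphi)=\frac{|\Theta(z,\varphi)/\varphi^2|}{\mu(z')}$$

is subharmonic in each variable.

Let $|z|\ge1/4$. Lemma 3 gives $V\le\mu(z)^{-2}$ on the circle $|\varphi|=\mu(z)$, and therefore inside it. Now fix $|\varphi|\le9/64$. The bound $V\le(9/64)^{-2}$ holds on $|z|=1/4$, and therefore for $|z|<1/4$, where $\mu(z)=9/64$. $\square$

We use the following conditions (A):

**(A1)** $G$ is holomorphic and injective on $S(z_0,R)\subset\mathbb C$.

**(A2)** $h=4\eta/R\le1$, where $\eta=|G'(z_0)^{-1}G(z_0)|$.

By (A1), $G'$ has no zeros in $S(z_0,R)$. Define

$$\Psi(z)=\Big|\frac{(z-z_0)\,G(z)}{G(z)-G(z_0)}\Big|\cdot\frac{4R}{\big(R-\max\{|z-z_0|,R/4\}\big)^2}$$

and the restricted convergence domain

$$D_0=\{z\in S(z_0,R):\Psi(z)\le1\}.$$

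We call $G$ *exceptional* if

$$G(z)=G(z_0)\Big(\frac{\xi-(z-z_0)}{\xi+(z-z_0)}\Big)^2\quad\text{for some }\xi\text{ with }|\xi|=R. \tag{17}$$

Such a function has $h=1$, and its only zero lies on the boundary of the disc.

**Theorem 1.** *Suppose that conditions (A) hold. Then Newton's method maps $D_0$ into itself, and $z_1\in D_0$. The sequence $\{z_n\}$ is well defined, remains in $S(z_0,R)$ and satisfies*

$$|z_{n+1}-z_n|\le\frac{R^2-|z_n-z_0|^2}{4R}\,h^{2^n},\qquad n=0,1,2,\dots. \tag{18}$$

*If $G$ is not exceptional, then $\{z_n\}$ converges quadratically to the unique solution $z^*$ of (1) in $S(z_0,R)$. If $h<1$, then*

$$|z_n-z^*|\le\frac R4\cdot\frac{h^{2^n}}{1-h^{2^n}}. \tag{19}$$

*If $G$ is exceptional, then equality holds in (18) for all $n$, and $\{z_n\}$ converges to the zero $z_0+\xi$.*

*Furthermore, for every $h>1$ there is a function satisfying (A1), with $4\eta/R=h$, which has no zero in $S(z_0,R)$ and whose Newton sequence leaves that disc.*

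**Proof.** The case $\eta=0$ is trivial, so let $\eta>0$. Newton's method is invariant under affine changes of the variable and under multiplication of $G$ by a nonzero constant. We may therefore assume that $z_0=0$, $R=1$ and $G=f-\omega$, with $f\in\mathcal S$ and $|\omega|=\eta\le1/4$. Then

$$\Psi(z)=\frac{|\Phi(z)|}{\mu(z)},\qquad\Phi(z)=\frac{z\,(f(z)-\omega)}{f(z)}.$$

Let $z\in D_0$ and take $\varphi=\Phi(z)$. Then $z'=z-\varphi/q(z)$ is the Newton iterate of $z$. Since $f(z)+f'(z)(z'-z)=\omega$, we have $\Theta(z,\varphi)=\Phi(z')$. Lemma 4 gives

$$\Psi(z')\le\Psi(z)^2. \tag{20}$$

In particular, $D_0$ is invariant.

The first iterate is $z_1=\omega$. By Lemma 1,

$$\Psi(z_1)=\frac{64}9\,\eta\,\Big|1-\frac\omega{f(\omega)}\Big|\le\frac{64}9\,\eta^2(2+\eta)\le h^2. \tag{21}$$

By induction, $z_n\in D_0$ and $\Psi(z_n)\le\Psi(z_1)^{2^{n-1}}\le h^{2^n}$ for $n\ge1$. Estimate (18) follows from (6) for $n\ge1$, and it is an identity for $n=0$.

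Suppose that $\Psi(z_1)<1$. Then $\sum\Psi(z_n)<\infty$, so $\{z_n\}$ converges to a point $z^*$ by (6). The same estimate gives

$$1-|z_{n+1}|\ge(1-|z_n|)\big(1-\tfrac12\Psi(z_n)\big),\qquad n\ge1.$$

Hence $|z^*|<1$. Letting $n\to\infty$, we obtain $\Phi(z^*)=0$. Since $z/f(z)$ has no zeros, $f(z^*)=\omega$. This solution is unique and simple by (A1), so the convergence is quadratic. Summing (18) gives (19).

Suppose that $\Psi(z_1)=1$. By (21), $\eta=1/4$ and equality holds in Lemma 1. Thus $|f(\omega)|=\eta/(1+\eta)^2$, and (U2) gives $f(z)=z/(1+z/\xi)^2$ with $\xi=4\omega$. So $G$ is exceptional.

For an exceptional function, (2) gives $z_n=\xi t_n$, where

$$t_0=0,\qquad t_{n+1}=t_n+\frac{1-t_n^2}4.$$

Hence equality holds in (18), and $t_n\to1$.

Finally, let $h>1$ and take (4) with $p=h/4$. The function $z/(1+z)^2$ omits $[1/4,\infty)$ on $\mathbb D$, so $G$ has no zero there. On $[0,1)$ we have $G\le\frac14-p$ and $0<G'\le1$. Each Newton step therefore moves to the right by at least $p-\frac14$, until the sequence leaves $\mathbb D$. $\square$

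We compare Theorem 1 with the criteria which the standard theory supplies for all functions satisfying (A1). By [9], the coefficients of $f\in\mathcal S$ satisfy $|a_k|\le k$, so Smale's invariant $\sup_{k\ge2}|a_k|^{1/(k-1)}$ is at most $2$. The resulting conditions are:

- Smale [10]: $\ \eta/R<0.065\ldots$
- Wang and Han [11]: $\ \eta/R\le(3-2\sqrt2)/2=0.085\ldots$
- Kantorovich's majorant principle [1]: $\ \eta/R\le\max_{0<x<1}\big(2x-x/(1-x)^2\big)=0.093\ldots$
- Theorem 1: $\ \eta/R<0.25$, which is optimal.

**Remark 1.** **(a)** *By (20) and the argument following it, Newton's method converges to $z^*$ from every point with $\Psi<1$. By (18), $z_0$ is an approximate zero in the sense of [10] whenever $\eta\le R/8$.*

**(b)** *Injectivity gives no such theorem for general operators. The map $(x,y)\mapsto(x-\eta,\,y+Cx^2)$ is injective on $\mathbb C^2$, and its first Newton step from the origin has length $\eta$. Its only zero lies outside the unit ball when $C\eta^2>1$. On the real line, $C^{-1}\arctan(Cx)-\eta$ is injective and has no zero when $C\eta>\pi/2$.*

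**(c)** *Theorem 1 is optimal for the class (A1). For a particular function, a Lipschitz criterion can give more. For instance, $z^3-p$ is injective on $S(1,\sqrt3/2)$, so Theorem 1 with $z_0=1$ covers the complex disc $|p-1|\le3\sqrt3/8$. The real interval reported in [6, Example 1] contains values of $p$ outside this disc.*

## 3. Numerical Examples

**Example 1.** *We return to the function (4). Theorem 1 gives convergence for every complex $p$ with $|p|\le1/4$, and only $p=1/4$ is exceptional. For $p=0.24$ we have $h=0.96$ and $z^*=2/3$. The iterates are shown in Table 2.*

**Table 2.** Newton's method for (4) with $p=0.24$ and $z_0=0$.

| $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_6$ |
|---|---|---|---|---|---|
| 0.2400 | 0.4505 | 0.5942 | 0.6561 | 0.6664 | 0.6667 |

**Example 2.** *Let $G(z)=e^z-p$ and $z_0=0$. Then (A1) holds with $R=\pi$, and $\eta=|p-1|$. Newton's method converges to $\log p$ for every complex $p$ with*

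$$|p-1|\le\frac\pi4=0.785\ldots.$$

*The Kantorovich majorant $e^x-1-2x+\eta$ has a nonnegative zero only for $\eta\le2\log2-1=0.386\ldots$.*

**Example 3.** *Let $f$ map $\mathbb D$ conformally onto any simply connected domain. Newton's method for $f(z)=p$, started at $0$, converges to $f^{-1}(p)$ whenever $|p-f(0)|<|f'(0)|/4$. Neither this region nor the bound (19) depends on the regularity of the boundary.*

## 4. Application: Equations in Banach Algebras

Let $\mathcal B$ be a complex unital Banach algebra, such as an algebra of matrices or of bounded operators. For $f\in\mathcal S$, the holomorphic functional calculus defines $f(X)$ on the open set $\Omega$ of elements whose spectrum lies in $\mathbb D$. We apply Newton's method, with the Fréchet derivative, to

$$G(X)=f(X)-A=0.$$

**Corollary 1.** *Let $f\in\mathcal S$, and let $A\in\mathcal B$ have spectral radius $\varrho(A)<1/4$. Then Newton's method with $X_0=0$ is well defined, remains in $\Omega$ and converges to $X^*=f^{-1}(A)$. For each $h\in(4\varrho(A),1)$ there is a constant $C$, depending only on $A$ and $h$, such that*

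$$\|X_n-X^*\|\le Ch^{2^n},\qquad n=0,1,2,\dots.$$

**Proof.** The map $X\mapsto f(X)$ on $\Omega$ has the holomorphic inverse $Y\mapsto f^{-1}(Y)$, defined on the elements with spectrum in $f(\mathbb D)$. Hence $G'(X)$ is invertible for every $X\in\Omega$. If $U$ commutes with $X$, then $G'(X)U=f'(X)U$.

Let $z_n(\omega)$ be the Newton iterates for $f(z)=\omega$ with $z_0=0$. By Theorem 1, they are holomorphic on $|\omega|<1/4$ with values in $\mathbb D$. Put $X_n=z_n(A)$. These elements commute, belong to $\Omega$ and satisfy

$$f'(X_n)(X_{n+1}-X_n)=A-f(X_n).$$

So they are the Newton iterates for $G$. Finally,

$$X_n-X^*=\frac1{2\pi i}\oint_{|\omega|=h/4}\big(z_n(\omega)-f^{-1}(\omega)\big)(\omega-A)^{-1}\,d\omega,$$

and (19) gives the estimate. $\square$

The hypothesis places no bound on the first step $\|X_1-X_0\|=\|A\|$. By Theorem 1, the constant $1/4$ cannot be increased, even for $\mathcal B=\mathbb C$.
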